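\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb, fullpage, indentfirst, cite}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{\Large\bf Convergence of Zero-Gradient-Sum Algorithms:\\ A Proof by Adding Tangent Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Lu and Tang that every continuous-time Zero-Gradient-Sum (ZGS) algorithm converges to the minimizer of a sum of strongly convex functions. The tangent planes held by the nodes add up to a horizontal plane, which rises beneath the graph of the objective and touches it in the limit. The proof needs no invariance principle and no optimality condition, and it produces the minimizer instead of starting from it. We also derive the exponential rate of Lu and Tang without matrix decompositions, and show that changing one average in the argument gives the best possible rate.
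\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns a network of $N$ nodes, in which node $i$ holds a strongly convex function $f_i$ and the nodes must find, by talking to their neighbors, the point
\begin{align}
x^*=\operatornamewithlimits{arg\,min}_xF(x),\qquad F(x)=\sum_{i=1}^Nf_i(x).\label{eq:prob}
\end{align}
Lu and Tang \cite{LuTang} introduced a family of continuous-time algorithms for this task, the {\em Zero-Gradient-Sum} (ZGS) algorithms. Their Theorem~1 says that every member of the family converges to $x^*$, and their Theorem~2 gives an exponential rate for a subfamily.

The analysis in \cite{LuTang} begins at $x^*$. It quotes the existence of $x^*$, builds a Lyapunov function $V$ around it, and eliminates $x^*$ from $\dot V$. It then shows that the states with zero gradient sum form a closed invariant set, finds from the optimality condition where this set meets the set of agreeing states, and applies LaSalle's invariance principle on a compact invariant subset. For the rate, two singular quadratic forms are compared through a simultaneous orthogonal reduction and a matrix square root.

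Related work falls into two groups. The first extends ZGS algorithms, for instance to event-triggered communication \cite{ChenRen} and to convergence in a prescribed time \cite{Zhou, Zhang}; the recent analysis in \cite{Zhang} still follows \cite{LuTang} in its use of $V$. The second works with dual problems. Closest to us are Wu and Lu \cite{WuLu}, who, building on \cite{XiaoBoyd}, analyze discrete-time methods that keep a sum of slopes at zero while improving the Fenchel dual objective. The height $h$ used below is the value of that objective, in the form due to Wolfe \cite{Wolfe}, and inequality \eqref{eq:low} is the usual strongly convex form of weak duality. Proving convergence from a monotone dual value goes back at least to Bregman \cite{Bregman} (see also \cite[Ch.~6]{CensorZenios}), and the cancellation of slopes is familiar from Bregman centroids \cite{NielsenNock}. No result from these works is needed here.

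In this paper, we prove Theorems~1 and~2 of \cite{LuTang} in full by following a single object, the sum of the tangent planes of the $f_i$'s at the nodes' estimates. Differentiating it once, at an {\em arbitrary} point, gives one inequality. Boundedness, convergence, and the existence, uniqueness, and identification of the minimizer all follow by choosing the point. For the rate, we keep the estimates of \cite{LuTang} but replace the linear algebra by a bound along paths. The argument then works for any weighted average of the estimates, and one choice of weights improves the rate of \cite{LuTang} to the optimal one.

\section{Preliminaries}\label{sec:prel}

We write $\|\cdot\|$ for the Euclidean norm, and $A\le B$ when $B-A$ is positive semidefinite. Let $f:\mathbb{R}^n\to\mathbb{R}$ be twice continuously differentiable. If $\theta I_n\le\nabla^2f\le\Theta I_n$ on a convex set containing $x$ and $z$, Taylor's formula gives
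\begin{align}
\frac{\theta}{2}\|z-x\|^2\le f(z)-f(x)-\nabla f(x)^T(z-x)\le\frac{\Theta}{2}\|z-x\|^2,\label{eq:taylor}
\end{align}
where each inequality needs only its own bound on the Hessian. We call $f$ {\em strongly convex with parameter} $\theta>0$ if $\nabla^2f\ge\theta I_n$ everywhere. We call it {\em locally strongly convex} if each compact convex set admits a $\gamma>0$ such that $(z-x)^T(\nabla f(z)-\nabla f(x))\ge\gamma\|z-x\|^2$ for all $x,z$ in the set.

We use one fact about differential equations \cite[Sec.~3.1]{Khalil}: if $\varphi:\mathbb{R}^m\to\mathbb{R}^m$ is locally Lipschitz, then $\dot{\mathbf{x}}=\varphi(\mathbf{x})$ has, from each initial state, a unique solution on a maximal interval $[0,T)$, and $T=\infty$ if this solution is bounded.

\section{Problem Formulation}\label{sec:prob}

The setting is that of \cite{LuTang}. The network is a connected undirected graph with node set $\mathcal{V}=\{1,\ldots,N\}$, $N\ge2$, and link set $\mathcal{E}$, and $\mathcal{N}_i$ is the set of neighbors of node $i$. The functions $f_i:\mathbb{R}^n\to\mathbb{R}$ are subject to the following assumption:

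\begin{assumption}\label{asm}
Every $f_i$ is twice continuously differentiable and strongly convex with parameter $\theta_i>0$, and $\nabla^2f_i$ is locally Lipschitz.
\end{assumption}

Node $i$ keeps an estimate $x_i(t)\in\mathbb{R}^n$, and the state $\mathbf{x}=(x_1,\ldots,x_N)$ obeys
\begin{align}
\dot x_i(t)=\varphi_i(\mathbf{x}(t)),\quad\forall i\in\mathcal{V}.\label{eq:ode}
\end{align}
In a distributed algorithm, $\varphi_i$ and $x_i(0)$ depend only on data held by node $i$ and its neighbors; the proofs do not need this restriction. Define
\begin{gather*}
\mathcal{A}=\{\mathbf{x}:x_1=\cdots=x_N\},\qquad\mathcal{M}=\Big\{\mathbf{x}:\sum_{i\in\mathcal{V}}\nabla f_i(x_i)=0\Big\},\\
w(\mathbf{x})=-\sum_{i\in\mathcal{V}}x_i^T\nabla^2f_i(x_i)\varphi_i(\mathbf{x}).
\end{gather*}

\begin{definition}[\cite{LuTang}]\label{def}
The system \eqref{eq:ode} with its initial state is a {\em ZGS algorithm} if the $\varphi_i$'s are locally Lipschitz, $\mathbf{x}(0)\in\mathcal{M}$, $w>0$ outside $\mathcal{A}$, and
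\begin{align}
\sum_{i\in\mathcal{V}}\nabla^2f_i(x_i)\varphi_i(\mathbf{x})=0,\quad\forall\mathbf{x}\in\mathbb{R}^{nN}.\label{eq:cons}
\end{align}
\end{definition}

By \eqref{eq:cons}, $w=0$ on $\mathcal{A}$. Thus, $w$ is continuous and nonnegative, and its zero set is exactly $\mathcal{A}$. Our aim is to show that every ZGS algorithm solves \eqref{eq:prob}.

\section{Convergence of Zero-Gradient-Sum Algorithms}\label{sec:conv}

In this section, we prove the main theorem. Add up the tangent planes of the $f_i$'s at the $x_i$'s:
\begin{align*}
L(z,\mathbf{x})=\sum_{i\in\mathcal{V}}\big[f_i(x_i)+\nabla f_i(x_i)^T(z-x_i)\big],\quad z\in\mathbb{R}^n.
\end{align*}
When the nodes agree, the resulting plane touches the graph of $F$:
\begin{align}
L(a,(a,\ldots,a))=F(a),\quad\forall a\in\mathbb{R}^n.\label{eq:touch}
\end{align}
The proposition below says that, under a ZGS algorithm, the plane is horizontal, rises, and stays beneath that graph:

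\begin{proposition}\label{pro}
Along the maximal solution of a ZGS algorithm, $L(z,\mathbf{x}(t))$ is a number $h(t)$ independent of $z$. Moreover, $\dot h(t)=w(\mathbf{x}(t))\ge0$ and
\begin{align}
\sum_{i\in\mathcal{V}}\frac{\theta_i}{2}\|z-x_i(t)\|^2\le F(z)-h(t),\quad\forall z\in\mathbb{R}^n.\label{eq:low}
\end{align}
\end{proposition}

\begin{proof}
By the chain rule and \eqref{eq:cons},
\begin{align*}
\frac{d}{dt}L(z,\mathbf{x}(t))=\sum_{i\in\mathcal{V}}(z-x_i(t))^T\nabla^2f_i(x_i(t))\dot x_i(t)=w(\mathbf{x}(t)).
\end{align*}
This derivative does not depend on $z$, and neither does the initial value, because $\mathbf{x}(0)\in\mathcal{M}$. Summing the left inequality of \eqref{eq:taylor} over the nodes gives \eqref{eq:low}.
\end{proof}

Once the minimizer $x^*$ has been found, we write $\mathbf{x}^*=(x^*,\ldots,x^*)$ and $V(\mathbf{x})=F(x^*)-L(x^*,\mathbf{x})$, which is the Lyapunov function of \cite{LuTang}. The following is \cite[Theorem~1]{LuTang}:

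\begin{theorem}\label{thm:conv}
Let Assumption~\ref{asm} hold and let \eqref{eq:ode} be a ZGS algorithm. Then $F$ has a unique minimizer $x^*$, and: (i) the solution $\mathbf{x}(t)$ exists for all $t\ge0$ and is unique; (ii) it stays in $\mathcal{M}$; (iii) $\dot V(\mathbf{x}(t))\le0$ for all $t\ge0$, with equality exactly when $\mathbf{x}(t)=\mathbf{x}^*$; (iv) $V(\mathbf{x}(t))\to0$; and (v) $\mathbf{x}(t)\to\mathbf{x}^*$ as $t\to\infty$.
\end{theorem}

\begin{proof}
Since $h(t)\ge h(0)$, \eqref{eq:low} with $z=0$ bounds both $\mathbf{x}(t)$ and $h(t)$, which gives~(i). The slope $\sum_i\nabla f_i(x_i(t))$ of the constant function $L(\cdot,\mathbf{x}(t))$ is zero, which is~(ii).

As $h$ is bounded, $\dot h=w(\mathbf{x}(t))$ has infimum $0$. Hence, $w$ has a zero in the compact closure of the trajectory, necessarily of the form $(a,\ldots,a)$. By \eqref{eq:touch} and continuity, $h(t)=L(a,\mathbf{x}(t))$ comes arbitrarily close to $F(a)$. Being nondecreasing and, by \eqref{eq:low}, at most $F(a)$, it tends to $F(a)$. Now \eqref{eq:low} with $z=a$ gives $x_i(t)\to a$ for every $i$. Letting $t\to\infty$ in \eqref{eq:low} then gives $F(z)>F(a)$ for every $z\ne a$. So $a$ is the unique minimizer $x^*$, and since $V(\mathbf{x}(t))=F(x^*)-h(t)$, both (iv) and~(v) hold.

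Finally, $\dot V(\mathbf{x}(t))=-w(\mathbf{x}(t))\le0$, with equality exactly when $\mathbf{x}(t)=(b,\ldots,b)$ for some $b$. In that case \eqref{eq:touch} gives $F(b)=h(t)\le F(x^*)$, so $b=x^*$. This proves~(iii).
\end{proof}

\begin{remark}
The gain is more than the removal of LaSalle's principle. That alone can be achieved by the textbook compactness argument of Lyapunov's direct method \cite[Sec.~4.1]{Khalil}, which, to our recollection, an early version of \cite{LuTang} used, and our extraction of a zero of $w$ is of the same kind. That route still needs the existence of $x^*$ with $\nabla F(x^*)=0$, the definiteness of $V$, the closedness and invariance of $\mathcal{M}$, and the identity $\mathcal{A}\cap\mathcal{M}=\{\mathbf{x}^*\}$. Proposition~\ref{pro} replaces all of these.
\end{remark}

\section{Convergence Rate Analysis}\label{sec:rate}

In this section, we turn to the subfamily for which \cite{LuTang} gives rates. Each link $\{i,j\}$ carries a twice continuously differentiable, locally strongly convex function $g_{ij}=g_{ji}:\mathbb{R}^n\to\mathbb{R}$, and
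\begin{align}
\dot x_i=(\nabla^2f_i(x_i))^{-1}\sum_{j\in\mathcal{N}_i}\big(\nabla g_{ij}(x_j)-\nabla g_{ij}(x_i)\big),\quad\forall i\in\mathcal{V},\qquad\mathbf{x}(0)\in\mathcal{M}.\label{eq:alg}
\end{align}
The right-hand side is locally Lipschitz by Assumption~\ref{asm}. Pairing the two terms of each link gives \eqref{eq:cons} and
\begin{align}
w(\mathbf{x})=\sum_{\{i,j\}\in\mathcal{E}}(x_i-x_j)^T\big(\nabla g_{ij}(x_i)-\nabla g_{ij}(x_j)\big),\label{eq:w}
\end{align}
which is positive outside $\mathcal{A}$ because the graph is connected. Thus, \eqref{eq:alg} is a ZGS algorithm.

We use the same constants as \cite{LuTang}. Let $\mathcal{C}$ be the convex hull of the union of the sets
\begin{align*}
\{x:f_i(x^*)-f_i(x)-\nabla f_i(x)^T(x^*-x)\le V(\mathbf{x}(0))\},\quad i\in\mathcal{V}.
\end{align*}
It is compact by \eqref{eq:taylor}. It contains $x^*$ and every $x_i(t)$, since $V$ is a sum of nonnegative terms of this form and does not increase. Let $\Theta_i$ and $\gamma_{ij}$ be any positive constants such that
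\begin{align}
\nabla^2f_i(x)\le\Theta_iI_n,\qquad(z-x)^T(\nabla g_{ij}(z)-\nabla g_{ij}(x))\ge\gamma_{ij}\|z-x\|^2,\quad\forall x,z\in\mathcal{C},\label{eq:const}
\end{align}
and put $\Theta=\max\Theta_i$ and $\gamma=\min\gamma_{ij}$. The right inequality of \eqref{eq:taylor} supplies the companion of \eqref{eq:low}:
\begin{align}
F(z)-h(t)\le\sum_{i\in\mathcal{V}}\frac{\Theta_i}{2}\|z-x_i(t)\|^2,\quad\forall z\in\mathcal{C}.\label{eq:up}
\end{align}

Fix weights $\pi_i\ge0$ with sum $1$. For $y\in\mathbb{R}^N$, write $\bar y=\sum_i\pi_iy_i$, and define symmetric matrices $P$ and $Q$ by
\begin{align*}
y^TPy=\sum_{i\in\mathcal{V}}\frac{\Theta_i}{2}(y_i-\bar y)^2,\qquad y^TQy=\sum_{\{i,j\}\in\mathcal{E}}\gamma_{ij}(y_i-y_j)^2.
\end{align*}
Here $Q$ is the weighted Laplacian, and for $\pi_i=1/N$ the entries of $P$ are $\frac{\Theta_i}{2}\delta_{ij}-\frac{\Theta_i+\Theta_j}{2N}+\frac{1}{2N^2}\sum_\ell\Theta_\ell$. These are the matrices of \cite{LuTang}, so the next theorem with equal weights is \cite[Theorem~2]{LuTang}:

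\begin{theorem}\label{thm:rate}
Let Assumption~\ref{asm} hold and let $\rho=\sup\{\varepsilon\in\mathbb{R}:\varepsilon P\le Q\}$. Then $\rho>0$, and the solution of \eqref{eq:alg} satisfies
\begin{align}
V(\mathbf{x}(t))&\le V(\mathbf{x}(0))e^{-\rho t},\quad\forall t\ge0,\label{eq:rateV}\\
\sum_{i\in\mathcal{V}}\theta_i\|x_i(t)-x^*\|^2&\le e^{-\rho t}\sum_{i\in\mathcal{V}}\Theta_i\|x_i(0)-x^*\|^2,\quad\forall t\ge0.\label{eq:ratex}
\end{align}
\end{theorem}

\begin{proof}
Across a link, $y$ changes by at most $\sqrt{y^TQy/\gamma}$, and any two nodes are joined by a path of fewer than $N$ links. Hence, $(y_i-\bar y)^2\le N^2y^TQy/\gamma$, so that $\rho\ge2\gamma/(N^3\Theta)>0$. Since $P\ge0$ is nonzero, $\rho$ is finite, and $\rho P\le Q$ by continuity.

Let $\bar x=\sum_i\pi_ix_i(t)\in\mathcal{C}$. We have $V=F(x^*)-h\le F(\bar x)-h$. Using \eqref{eq:up}, then $\rho P\le Q$ in each of the $n$ coordinates, and then \eqref{eq:w} and \eqref{eq:const}, we get
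\begin{align*}
\rho V\le\rho\sum_{i\in\mathcal{V}}\frac{\Theta_i}{2}\|x_i-\bar x\|^2\le\sum_{\{i,j\}\in\mathcal{E}}\gamma_{ij}\|x_i-x_j\|^2\le w=-\dot V.
\end{align*}
So $e^{\rho t}V(\mathbf{x}(t))$ is nonincreasing, which gives \eqref{eq:rateV}. Bounding its two sides by \eqref{eq:low} and \eqref{eq:up} at $z=x^*$ gives \eqref{eq:ratex}.
\end{proof}

This completes the proofs of the two theorems. As a by-product, the freedom in the weights yields the optimal exponent. It is an eigenvalue of a curvature-normalized Laplacian, a kind of quantity that also governs discrete-time dual methods \cite{XiaoBoyd, Hendrikx}:

\begin{corollary}\label{cor}
Let $D=\operatorname{diag}(\Theta_1,\ldots,\Theta_N)$. The rate $\rho$ in Theorem~\ref{thm:rate} is largest for $\pi_i=\Theta_i/\sum_\ell\Theta_\ell$, and its value $\rho^*$ is then twice the second smallest eigenvalue of $D^{-1/2}QD^{-1/2}$. For every connected graph and all positive $\Theta_i$'s and $\gamma_{ij}$'s, there is an instance with $V(\mathbf{x}(t))=V(\mathbf{x}(0))e^{-\rho^*t}>0$ for all $t\ge0$.
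\end{corollary}

\begin{proof}
With these weights, $c=\bar y$ minimizes $\sum_i\Theta_i(y_i-c)^2$, so $P$ is smallest and $\rho$ is largest. Neither quadratic form changes when a constant is added to all the $y_i$'s. Therefore,
\begin{align*}
\rho^*=\min\Big\{\frac{2y^TQy}{y^TDy}:y\ne0,\ \sum_{i\in\mathcal{V}}\Theta_iy_i=0\Big\}.
\end{align*}
The constraint says that $D^{1/2}y$ is orthogonal to the one-dimensional kernel of $D^{-1/2}QD^{-1/2}$. Rayleigh's principle thus gives the stated value, and a minimizing $y$ satisfies $2Qy=\rho^*Dy$. With this $y$, take $n=1$, $f_i(x)=\frac{\Theta_i}{2}(x-y_i)^2$, $g_{ij}(x)=\frac{\gamma_{ij}}{2}x^2$, and $\mathbf{x}(0)=y\in\mathcal{M}$. Then $x^*=0$, $V(\mathbf{x})=\frac12\mathbf{x}^TD\mathbf{x}$, and \eqref{eq:alg} reads $\dot{\mathbf{x}}=-D^{-1}Q\mathbf{x}$, whose solution is $\mathbf{x}(t)=e^{-\rho^*t/2}y$.
\end{proof}

\begin{example}
For $N=2$, the rate of \cite{LuTang} is $8\gamma/(\Theta_1+\Theta_2)$, whereas $\rho^*=2\gamma(1/\Theta_1+1/\Theta_2)$. As $\Theta_2\to\infty$, the former tends to $0$ and the latter stays above $2\gamma/\Theta_1$.\hfill$\blacksquare$
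\end{example}

\begin{remark}
For completeness, here is the converse bound \cite[Theorem~3]{LuTang}, by the argument given there. Suppose $\nabla^2g_{ij}\le\Gamma_{ij}I_n$ on $\mathcal{C}$, and let $\tilde\rho>0$ be the least constant with $\sum_{\{i,j\}\in\mathcal{E}}\Gamma_{ij}(y_i-y_j)^2\le\tilde\rho\sum_i\frac{\theta_i}{2}y_i^2$ for all $y\in\mathbb{R}^N$. By \eqref{eq:w} and \eqref{eq:low},
\begin{align*}
-\dot V=w\le\sum_{\{i,j\}\in\mathcal{E}}\Gamma_{ij}\|x_i-x_j\|^2\le\tilde\rho\sum_{i\in\mathcal{V}}\frac{\theta_i}{2}\|x_i-x^*\|^2\le\tilde\rho V.
\end{align*}
Hence, $V(\mathbf{x}(t))\ge V(\mathbf{x}(0))e^{-\tilde\rho t}$, and \eqref{eq:low} and \eqref{eq:up} give $\sum_i\Theta_i\|x_i(t)-x^*\|^2\ge e^{-\tilde\rho t}\sum_i\theta_i\|x_i(0)-x^*\|^2$.
\end{remark}

\section{Conclusion}\label{sec:concl}

We have derived the convergence theory of ZGS algorithms from the fact that the nodes' tangent planes sum to a rising horizontal plane. The lower Taylor bound on the gap between this plane and the objective gives asymptotic convergence, together with the minimizer itself. The upper Taylor bound gives the exponential rate of Lu and Tang when evaluated at the plain average of the estimates, and the optimal rate when evaluated at their curvature-weighted average.

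\end{document}
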